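# Necessary and sufficient conditions for universal rates in intermittent estimation of countable alphabet stationary processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Morvai and Weiss (2024) showed that, given a list of memory words of a stationary ergodic process, one can estimate the conditional distribution of the next output at almost all occurrences of these words, with an error that eventually stays below a fixed sequence. We determine exactly which nonincreasing sequences $r(n)\to0$ can serve as this bound. They are those for which $\sum_k\exp(-c2^kr(2^k)^2)$ converges for every $c>0$. We also characterize the rates for the conditional expectation under a general moment condition. For example, under a moment of order $1<\alpha<2$ the criterion is $n^{1-1/\alpha}r(n)\to\infty$. The same criteria hold for countable alphabet Markov chains of unknown order. Finally we find all rates attainable with positive density when one knows only that some memory word exists.

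*2010 Mathematics Subject Classification.* 62G05, 60G25, 60G10.

*Key words and phrases.* nonparametric estimation, stationary processes, stopping times, almost sure rates.

## 1. Introduction

Suppose that the outputs $X_0,\dots,X_t$ of an unknown stationary ergodic process have been observed, and that we want the conditional distribution of $X_{t+1}$. No estimator is almost surely consistent for all processes if it has to answer at every time, cf. Bailey (1976) and Ryabko (1988). An intermittent scheme answers only at stopping times of its own choice, cf. Morvai (2003). Such schemes are especially effective in the presence of memory words, that is, words after which the earlier past has no influence on the next output. If almost every past ends in a memory word, the stopping times can have positive density, and even density $1-\epsilon$, cf. Morvai and Weiss (2005, 2007).

A universal rate is a deterministic sequence that eventually bounds the error, almost surely, for every process in a class. Such rates were found for renewal processes and for certain finite alphabet processes in Morvai and Weiss (2020, 2021). The most general results known to us are in Morvai and Weiss (2024). There the alphabet is countable, a list of memory words is given, and the stopping times have the same density as the occurrences of the listed words. The bounds which their Theorem 3.3 gives for the conditional distribution function are at best of order $t^{-(1-\gamma)/2}$, where $\gamma>0$ is a parameter of the scheme. Their Theorem 3.11 treats the conditional expectation under a moment of order $\alpha>1$, with an exponent strictly below $\min(1/2,1-1/\alpha)$. They show that a first moment is not enough, and leave open whether their moment conditions are optimal.

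We replace both theorems by necessary and sufficient conditions on the rate. For the conditional distribution the condition is a series test. It shows that $\sqrt{\log\log t/t}$ becomes a universal rate when multiplied by any factor tending to infinity, and that no constant factor will do. For the conditional expectation we allow a general moment function $\Phi$, and two further conditions appear. One is forced by independent observations already. The other is exactly the price of full density, and it disappears if positive density is accepted. We assume nothing about mixing, and no regularity of the rate beyond monotonicity. The lower bounds cover all estimators and all stopping times of the required density.

Several related facts are known for independent data. The order $t^{1/\alpha-1}$ goes back to Marcinkiewicz and Zygmund (1937). Einmahl and Li (2005) give a series criterion for the sample mean of a fixed distribution under a regular normalization, and our use of truncated third moments follows that tradition. Iterated logarithm lower bounds for arbitrary procedures were proved by Farrell (1964), Kirichenko and Grünwald (2020), and Duchi and Haque (2024). From the last paper we take the idea of encoding an infinite sequence of bits in the parameter and accumulating the errors made in testing them. Their bound concerns guarantees that hold at all times with a fixed confidence. We must also exclude schemes that become correct only after an uncontrolled time, and that choose when, and after which word, to answer.

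Section 2 contains the definitions, the three conditions and examples. In Sections 3.1 and 3.2 we reduce the construction of a scheme to a problem about independent samples. The main theorems are in Sections 3.3 and 3.4. Section 4 dispenses with the list of memory words. The necessity parts of all the theorems are proved in Section 5. Section 6 is a summary, and the Appendix states the standard tools that we use.

## 2. Preliminaries

### 2.1. *Basic Notions.*

Throughout, $\{X_t\}_{t=-\infty}^\infty$ is a stationary ergodic process on a countable alphabet $\mathcal X$, and $s:\mathcal X\to\mathbb R$ is a given function. We write $X_m^n=(X_m,\dots,X_n)$. The probability of a word $w$ is $p(w)$, and $p(y|w)=p(wy)/p(w)$. The empty word is allowed.

**Definition 2.1.** A word $w$ with $p(w)>0$ is a *memory word* if $p(y|uw)=p(y|w)$ for every letter $y$ and every word $u$ with $p(uw)>0$. A set $\mathcal V$ of words is *mnemonic* for the process if it contains a memory word and all its words of positive probability are memory words. We put
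$$p(\mathcal V)=P(X_{-k+1}^0\in\mathcal V\text{ for some }k\ge0).$$

These are the assumptions of Morvai and Weiss (2024). We say that $w$ *occurs* at time $t\geq0$ if it is a suffix of $X_0^t$. Let $N_t(w)$ count its occurrences at the times $0,\dots,t-1$. Let $Y_1^w,Y_2^w,\dots$ be the values of $s$ at the letters that follow its successive occurrences. The first $N_t(w)$ of these values are known at time $t$. The next fact is well known, cf. Lemma 1 in Morvai and Weiss (2007).

**Lemma 2.2.** *Let $w$ be a memory word and let $\nu_w$ be the image of $p(\cdot|w)$ under $s$. Whenever $w$ occurs at $t$, the conditional law of $s(X_{t+1})$ given $X_0^t$ is $\nu_w$. The variables $Y_j^w$ are independent with common law $\nu_w$.*

*Proof:* The first claim is immediate from the definition. By ergodicity the $j$th occurrence of $w$ is an almost surely finite stopping time $\sigma$. Given $X_0^\sigma$, the variables $Y_1^w,\dots,Y_{j-1}^w$ are determined and $Y_j^w$ has law $\nu_w$. This proves the lemma.

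A *scheme* decides at each time $t\ge1$, as a function of $X_0^t$, whether to give an estimate and which one. The times at which it answers are its stopping times $\lambda_1<\lambda_2<\cdots$. In the *distribution problem* the estimate is a function $\hat F_t$, and in the *expectation problem* it is a number $\hat m_t$. The respective errors are
$$\Delta_t=\sup_z\big|\hat F_t(z)-P(s(X_{t+1})\le z|X_0^t)\big|,\qquad \Delta_t=\big|\hat m_t-E(s(X_{t+1})|X_0^t)\big|.$$

A *rate* is a positive nonincreasing sequence $r(n)$, $n\geq1$, tending to zero. For a given process, a scheme *has rate $r$* if $\Delta_{\lambda_n}\le r(\lambda_n)$ eventually almost surely. It *has density $d$* if $n/\lambda_n\to d$ almost surely. It *has positive density* if this limit exists and is positive almost surely.

A *moment function* is a continuous $\Phi:[0,\infty)\to[0,\infty)$ such that $\Phi(0)=0$ and $\Phi(x)/x$ is positive and nondecreasing for $x>0$.

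**Definition 2.3.** A rate $r$ is *universal for distributions* if for every $\mathcal X$, $s$ and $\mathcal V$ some scheme for the distribution problem has density $p(\mathcal V)$ and rate $r$ for all processes for which $\mathcal V$ is mnemonic. It is *$\Phi$-universal for expectations* if the same is true in the expectation problem, for all such processes with $E\Phi(|s(X_0)|)<\infty$.

For integers $k\ge0$ and real $z>0$ put
$$\rho_k=r(2^k),\qquad a_k=2^k\rho_k^2,\qquad b(z)=\Phi^{-1}(z),\qquad h(z)=\frac{b(z)^2}{z}.$$
The function $b$ is increasing and $b(z)/z$ is nonincreasing. Our results are expressed by three conditions:
$$\sum_{k=0}^\infty e^{-ca_k}<\infty\quad\text{for every }c>0,\tag{A}$$
$$\lim_{n\to\infty}\frac{n\,r(n)}{b(n)}=\infty,\tag{B}$$
$$S(C):=\sup_{z\ge1}\sum_{k:\,2^k\ge z}e^{-Ca_k/h(z)}<\infty\quad\text{for some }C>0.\tag{C}$$

For $l\ge0$ let $r_l(n)=r(2^{l+1}n)$. Passing from $r$ to $r_l$ replaces $a_k$ by $2^{-l-1}a_{k+l+1}$. From this and the monotonicity of $b$ we see that each of the three conditions is inherited by $r_l$.

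### 2.2. *Examples.*

None of the conditions depends on finitely many values of $r$, so we specify rates only for large $n$.

**Example 2.4.** Suppose that $r(n)\sqrt{n/\log\log n}\to\ell\in[0,\infty]$. Then $a_k/\log k\to\ell^2$, so (A) holds exactly when $\ell=\infty$.

**Example 2.5.** Let $\Phi(x)=x^\alpha$ with $\alpha\ge2$. Then $h\le1$ on $[1,\infty)$, so (A) implies (C). It also implies $a_k\to\infty$, and hence (B).

**Example 2.6.** Let $\Phi(x)=x^\alpha$ with $1<\alpha<2$, or $\Phi(x)=x\log^\beta(e+x)$ with $\beta>0$. Then $b(z)=z^{1/\alpha}$, or $b(z)\sim z/\log^\beta z$, respectively. In both cases there are $c,\kappa>0$ with $h(z')\ge c(z'/z)^\kappa h(z)$ for $z'\ge z\ge1$. If $\inf_ka_k/h(2^k)>0$, it follows that for some $c'>0$
$$a_k/h(z)\ge c'(2^k/z)^\kappa\qquad(1\le z\le2^k).\tag{2.1}$$
This gives (C), and with $z=1$ it gives (A). Since (B) implies $a_k/h(2^k)\to\infty$, here (B) implies the other two conditions.

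**Example 2.7.** Let $\Phi(x)=x^2/\log(e+x)$, so that $h(z)$ is of order $\log(e+z)$ on $[1,\infty)$. If $r(n)=\epsilon\sqrt{\log n\log\log n/n}$, then $a_k$ is of order $k\log k$. Conditions (A) and (B) hold. So does (C), because $a_k/h(z)\ge c\log k$ for $k\geq2$ and $1\le z\le2^k$.

If instead $a_k=o(k\log k)$, take $z=2^m$ in (C). For fixed $C$ the terms with $m\le k\le2m$ are all at least $m^{-o(1)}$, so (C) fails.

**Example 2.8.** Let $\Phi$ be any moment function with $\Phi(x)/x\to\infty$, that is, $b(z)/z\to0$. Then
$$r(n)=\sup_{z\ge1}\sqrt{b(z)/z}\,\min(1,z/n)^{1/4}$$
is a rate. Taking $z=n$ gives (B). For $1\le z\le 2^k$ we have $a_k/h(z)\ge(2^k/z)^{1/2}z/b(z)\ge(2^k/z)^{1/2}/b(1)$. This is (2.1), so (A) and (C) hold too.

The last example supplies the processes for Section 5.

**Example 2.9.** Let $\mathcal X_0=\{1,2,\dots\}\times\{0,1,2,\dots\}$ and $s(j,y)=y$. Given a law $Q$ on $\mathcal X_0$, take independent pairs $\omega_t=(J_t,Y_{t+1})$, $t\in\mathbb Z$, with law $Q$, and put $X_t=(J_t,Y_t)$. This process is stationary and ergodic. Given $X_{-\infty}^t$, the variable $Y_{t+1}$ has law $Q(\cdot|J_t)$, and $J_{t+1}$ is an independent draw from the first marginal of $Q$.

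Thus $\{X_t\}$ is a first order Markov chain, which we call the chain *generated by $Q$*. The set $\mathcal V$ of all one letter words is mnemonic, and $p(\mathcal V)=1$. If $J_t$ is constant, the $X_t$ are independent.

## 3. Optimal Rates When a Mnemonic Set $\mathcal V$ Is Given

### 3.1. *Construction of the Intermittent Schemes.*

We treat the two problems together. For a law $\nu$ on the line put $M(\nu)=\int\Phi(|y|)\,d\nu(y)$ in the expectation problem, and $M(\nu)=0$ in the distribution problem. Let $M_X$ be the value of $M$ at the law of $s(X_0)$. Since $p(y|w)\le p(y)/p(w)$, every memory word satisfies
$$M(\nu_w)\le M_X/p(w).\tag{3.1}$$

A *rule* is a sequence $R_0,R_1,\dots$ of measurable functions, where $R_k$ takes $2^k$ real numbers and either returns an estimate or refuses. We apply $R_k$ to the first $2^k$ terms of one independent sequence with common law $\nu$. The target is the distribution function of $\nu$ or its mean, according to the problem. We say that $R_k$ *errs* if it returns an estimate whose error exceeds $r(2^k)$.

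**Definition 3.1.** A rule is *$r$-consistent* if, whenever $M(\nu)<\infty$, almost surely only finitely many $R_k$ refuse or err. It is *$(r,K,\delta)$-safe* if in addition, whenever $M(\nu)\le K$, the probability that some $R_k$ errs is at most $\delta$.

The scheme runs one rule for each word and each dyadic guess of a lower bound for its frequency. Enumerate as $(w_i,l_i)$, $i\ge1$, all pairs consisting of a word and a nonnegative integer, and attach a rule $R^i$ to the $i$th pair. At a time $2^k\le t<2^{k+1}$ call $i$ *active* if

1. $w_i\in\mathcal V$ and $w_i$ occurs at $t$;
2. $l_i\le k$ and $N_t(w_i)\ge2^{k-l_i}$;
3. $R^i_{k-l_i}$ does not refuse the first $2^{k-l_i}$ of the values $Y^{w_i}_j$.

The scheme answers at $t$ if some index is active, and it reports the estimate of the smallest active index.

### 3.2. *Results on the Density of the Stopping Times and on the Errors.*

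Fix $K>0$ and $0<\delta<1$, and put
$$\delta_i=2^{-i}\delta,\qquad K_i=2^{i+l_i+1}K/\delta_i.$$

**Theorem 3.2.** *Suppose that each $R^i$ is $r_{l_i}$-consistent. Let $\mathcal V$ be mnemonic for a process with $M_X<\infty$.*

(a) *The scheme has density $p(\mathcal V)$.*

(b) *If $\mathcal V$ is finite, the scheme has rate $r$.*

(c) *If each $R^i$ is $(r_{l_i},K_i,\delta_i)$-safe, the scheme has rate $r$ also for infinite $\mathcal V$. If moreover $M_X\le K$, then*
$$P\big(\Delta_{\lambda_n}\le r(\lambda_n)\text{ for all }n\ge1\big)\ge1-\delta.\tag{3.2}$$

*Proof:* Let $w\in\mathcal V$ have positive probability. Choose an index $i(w)$ whose pair is $(w,l)$ with $2^{-l}<p(w)$. By the ergodic theorem, eventually $N_t(w)\ge2^{-l}t\geq2^{k-l}$. By Lemma 2.2 the rule $R^{i(w)}$ refuses only finitely often. So almost surely $i(w)$ is active at all but finitely many occurrences of $w$.

The lower density of the stopping times is therefore at least $p(\mathcal V')$ for every finite $\mathcal V'\subseteq\mathcal V$, and hence at least $p(\mathcal V)$. The upper density is at most $p(\mathcal V)$, because the scheme answers only where a word of $\mathcal V$ occurs. This gives (a).

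Say that $i$ *fails* at $t$ if it is active and its estimate has error greater than $r(t)$. For $2^k\le t<2^{k+1}$ we have
$$r_{l_i}(2^{k-l_i})=r(2^{k+1})\le r(t).$$
By Lemma 2.2, a failure of $i$ at $t$ implies that $R^i_{k-l_i}$ errs with respect to $r_{l_i}$. Words of probability zero almost surely never occur. Hence each index fails only finitely often, almost surely. If $\mathcal V$ is finite, then at all late stopping times the smallest active index is at most $\max_wi(w)$. This gives (b).

For (c) let $E_i$ be the event that $i$ ever fails. We claim that
$$P(E_i)\le\delta_i\qquad\text{whenever }M_X\le2^iK.\tag{3.3}$$
Suppose first that $p(w_i)\le2^{-l_i-1}\delta_i$. If $i$ is active at $t$, then $N_t(w_i)/t>2^{-l_i-1}$. The maximal ergodic inequality gives
$$P(E_i)\le P\Big(\sup_{t\ge1}N_t(w_i)/t>2^{-l_i-1}\Big)\le2^{l_i+1}p(w_i)\le\delta_i.$$
Suppose next that $p(w_i)>2^{-l_i-1}\delta_i$. We may assume $w_i\in\mathcal V$, so that $w_i$ is a memory word. Then $M(\nu_{w_i})\le K_i$ by (3.1), and (3.3) follows from the safety of $R^i$.

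By (3.3) and the Borel–Cantelli lemma, only finitely many indices ever fail. Each fails finitely often, so the scheme has rate $r$. If $M_X\le K$, then (3.3) holds for every $i$, and summation gives (3.2). This proves Theorem 3.2.

### 3.3. *Results for the Conditional Distribution.*

**Theorem 3.3.** *A rate $r$ is universal for distributions if and only if (A) holds, that is,*
$$\sum_{k=0}^\infty\exp\big(-c\,2^kr(2^k)^2\big)<\infty\qquad\text{for every }c>0.$$
*In that case, for any $0<\delta<1$, the scheme can be chosen so that (3.2) also holds for every process for which $\mathcal V$ is mnemonic.*

*Proof:* Assume (A). Let $R_k$ refuse for $k<k_0$ and return the empirical distribution function for $k\ge k_0$. By Lemma 7.1 it errs with probability at most $2e^{-2a_k}$. These bounds are summable. So the rule is $r$-consistent, and for any given $\delta'>0$ it is $(r,K,\delta')$-safe, for all $K$, once $k_0$ is large. The same holds for each $r_l$, and Theorem 3.2 applies. The necessity of (A) follows from Theorem 5.3. This proves Theorem 3.3.

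Example 2.4 now gives the following.

**Corollary 3.4.** *Every rate with $r(n)\sqrt{n/\log\log n}\to\infty$ is universal for distributions. No constant multiple of $\sqrt{\log\log n/n}$ is.*

### 3.4. *Results for the Conditional Expectation.*

Condition (C) is assumed for just one constant, while the moments $M(\nu_w)$ may be arbitrarily large. Our rule deals with this by inspecting the sample. It answers only when the large observations below its truncation level carry little of the $\Phi$-moment.

**Lemma 3.5.** *In the expectation problem, (A) and (C) imply that an $r$-consistent rule exists. If (B) holds as well, an $(r,K,\delta)$-safe rule exists for all $K,\delta>0$.*

*Proof:* We first draw two consequences from (C). Let $S(C_0)<\infty$ and take an integer $L>eS(C_0)$. Monotonicity of $r$ gives $a_{k+j}\le2^ja_k$. So for $1\le z\le2^k$ the terms with indices $k,\dots,k+L-1$ show that $S(C_0)\ge L\exp(-C_02^La_k/h(z))$. With $c_0=2^{-L}/C_0$ we obtain
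$$a_k\ge c_0h(z)\qquad(1\le z\le2^k).\tag{3.4}$$
Hence $S(C)\le S(C_0)e^{-c_0(C-C_0)}$ for $C\ge C_0$, and
$$\lim_{C\to\infty}C\,S(C)=0.\tag{3.5}$$

By (A) there are $k_1<k_2<\cdots$ with $\sum_{k\ge k_j}\exp(-a_k/(18b(j)^2))\le2^{-j}$. Put $L_k=j$ for $k_j\le k<k_{j+1}$, and $L_k=1$ for $k<k_1$. Then $L_k\to\infty$, and the numbers
$$\tau_k=2\exp\big(-a_k/(18b(L_k)^2)\big)$$
are summable.

Now we define the rule. Its parameters are $C\ge\max(C_0,2/c_0)$, $0<\eta<1$ and an integer $k_0$. Put $\epsilon=1/(27DC)$, where $D$ is the constant in Lemma 7.3. Let $Y,Y_1,Y_2,\dots$ be independent with law $\nu$. Write $Z=\Phi(|Y|)$, $Z_j=\Phi(|Y_j|)$ and $M=EZ<\infty$. For $n=2^k$ put
$$U_j=Y_jI_{\{Z_j\le\min(L_k,\eta n)\}},\qquad W_j=Y_jI_{\{L_k<Z_j\le\eta n\}},$$
$$\hat\mu_k=\frac1n\sum_{j=1}^nZ_jI_{\{L_k<Z_j\le\eta n\}},\qquad\mu_k=E\hat\mu_k.$$
Let $\bar U$ and $\bar W$ be the averages over $j\le n$. If $k\ge k_0$ and $\hat\mu_k\le2\epsilon$, then $R_k$ returns $\bar U+\bar W$. Otherwise it refuses.

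Consider the events
$$G_k^1=\{|\hat\mu_k-\mu_k|>\epsilon\},\qquad G_k^2=\{|\bar U-E\bar U|>\rho_k/3\},$$
$$G_k^3=\{\mu_k\le3\epsilon,\ |\bar W-E\bar W|>\rho_k/3\},$$
and let $G_k$ be their union. Chebyshev's inequality and a geometric sum give
$$\sum_kP(G_k^1)\le\epsilon^{-2}\sum_k2^{-k}E\big(Z^2I_{\{Z\le\eta2^k\}}\big)\le2\eta M/\epsilon^2.$$
Since $|U_j|\le b(L_k)$, Lemma 7.2 gives $P(G_k^2)\le\tau_k$.

The event $G_k^3$ is empty unless $\mu_k\le3\epsilon$. For such $k$, Lemma 7.3 yields
$$P(G_k^3)\le\frac{27D\,E|W_1|^3}{n^2\rho_k^3}+2\exp\Big(-\frac{a_k}{9D\,EW_1^2}\Big).\tag{3.6}$$
On the event $H_k=\{L_k<Z\le\eta n\}$ we have $1\le Z\le2^k$, so $Y^2=Zh(Z)\le Za_k/c_0$ by (3.4). The first terms in (3.6) therefore sum to at most
$$27Dc_0^{-3/2}\sum_k2^{-k/2}E\big(Z^{3/2}I_{\{Z\le\eta2^k\}}\big)\le108Dc_0^{-3/2}\sqrt\eta\,M.$$

For the second terms we use the function $\psi(x)=e^{-1/x}$, with $\psi(0)=0$, which is convex on $[0,1/2]$. By the choice of $\epsilon$,
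$$\frac{9D\,EW_1^2}{a_k}=E\Big(\frac{ZI_{H_k}}{3\epsilon}\cdot\frac{h(Z)}{Ca_k}\Big).$$
The weight $ZI_{H_k}/(3\epsilon)$ has expectation $\mu_k/(3\epsilon)\le1$. On $H_k$ we have $h(Z)/(Ca_k)\le1/2$ by (3.4). Jensen's inequality, with the missing weight placed at zero, gives
$$\exp\Big(-\frac{a_k}{9D\,EW_1^2}\Big)\le\frac1{3\epsilon}E\big(Z\,e^{-Ca_k/h(Z)}I_{\{1\le Z\le2^k\}}\big).$$
The right sides sum to at most $MS(C)/(3\epsilon)=9DCS(C)M$. Altogether
$$\sum_{k\ge k_0}P(G_k)\le M\Big(18DCS(C)+\frac{2\eta}{\epsilon^2}+108Dc_0^{-3/2}\sqrt\eta\Big)+\sum_{k\ge k_0}\tau_k<\infty.\tag{3.7}$$

Suppose that $R_k$ answers and $G_k$ does not occur. Then $\mu_k\le3\epsilon$, so the error is at most $2\rho_k/3$ plus the truncation bias. Since $b(z)/z$ is nonincreasing and $b(\eta n)\le b(n)$, this bias is at most
$$E\big(b(Z)I_{\{Z>\eta n\}}\big)\le\frac{b(n)}{\eta n}E\big(ZI_{\{Z>\eta n\}}\big).\tag{3.8}$$

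Taking $z=n$ in (3.4) gives $b(n)/n\le\rho_k/\sqrt{c_0}$. For fixed $\nu$ the bound (3.8) is thus $o(\rho_k)$. Also $\mu_k\le E(ZI_{\{Z>L_k\}})\to0$. By (3.7), almost surely only finitely many $G_k$ occur. So eventually $\hat\mu_k\le2\epsilon$ and the error is at most $\rho_k$. The rule is $r$-consistent for every choice of the parameters.

Finally assume (B), and let $K$ and $\delta$ be given. Using (3.5), choose first $C$ large, then $\eta$ small, then $k_0$ large, so that (3.7) is at most $\delta$ whenever $M\le K$. By (B) we can increase $k_0$ so that $Kb(2^k)/(\eta2^k)\le\rho_k/3$ for all $k\ge k_0$. If $M\le K$, the rule can now err only on $\bigcup_{k\ge k_0}G_k$. This proves Lemma 3.5.

**Theorem 3.6.** *Let $\Phi$ be a moment function. A rate $r$ is $\Phi$-universal for expectations if and only if (A), (B) and (C) hold. In that case, for any $K>0$ and $0<\delta<1$, the scheme can be chosen so that (3.2) also holds whenever $\mathcal V$ is mnemonic and $E\Phi(|s(X_0)|)\le K$.*

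*Proof:* For sufficiency apply Lemma 3.5 to each $r_{l_i}$ with the constants $K_i,\delta_i$, and use Theorem 3.2. Necessity follows from Theorems 5.3, 5.4 and 5.5. This proves Theorem 3.6.

**Corollary 3.7.** *In the expectation problem the following hold.*

(a) *For $\Phi(x)=x^\alpha$ with $\alpha\ge2$, the universal rates are those satisfying (A).*

(b) *For $\Phi(x)=x^\alpha$ with $1<\alpha<2$, they are those with $n^{1-1/\alpha}r(n)\to\infty$.*

(c) *For $\Phi(x)=x\log^\beta(e+x)$ with $\beta>0$, they are those with $r(n)\log^\beta n\to\infty$.*

(d) *For $\Phi(x)=x^2/\log(e+x)$, every positive multiple of $\sqrt{\log n\log\log n/n}$ is universal, and no rate of smaller order is.*

(e) *A $\Phi$-universal rate exists if and only if $\Phi(x)/x\to\infty$.*

*Proof:* Combine Theorem 3.6 with Examples 2.5–2.8. For the necessity in (e), note that (B) and $r(n)\to0$ force $b(n)/n\to0$. This proves the corollary.

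**Remark 3.8.** Part (e) identifies the moment conditions under which universal rates exist. No moment of order $\alpha>1$ is needed.

## 4. Optimal Rates When No Mnemonic Set Is Given

The set $\mathcal V$ enters the scheme only through the requirement $w_i\in\mathcal V$. At time $t$ we may replace it by a set $\mathcal V_t$ computed from $X_0^t$. If $\mathcal V_t=\mathcal V$ eventually almost surely, the two schemes agree from some random time on. They then have the same density and the same rates. This device comes from Section 4 of Morvai and Weiss (2024).

In this section a rate is *attainable* on a class of processes if, for every $\mathcal X$ and $s$, a single scheme has that rate and the stated density for every process in the class. In the expectation problem the class is always restricted by $E\Phi(|s(X_0)|)<\infty$.

### 4.1. *Countable Alphabet Markov Chains of Unknown Order.*

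**Theorem 4.1.** *Consider the stationary ergodic Markov chains of all finite orders. In the distribution problem, $r$ is attainable with density one if and only if (A) holds. In the expectation problem this is so if and only if (A), (B) and (C) hold.*

*Proof:* By Theorem 2.1 in Morvai and Weiss (2008a), there are integer valued estimators $\chi_t(X_0^t)$ that converge almost surely to the order of any stationary ergodic Markov chain on $\mathcal X$. Use $\mathcal V_t=\mathcal X^{\chi_t}$ in the schemes of Theorems 3.3 and 3.6. The limit set is mnemonic and has $p(\mathcal V)=1$. Necessity follows from Theorems 5.3, 5.4 and 5.5. This proves Theorem 4.1.

### 4.2. *Processes Known Only to Have a Memory Word.*

**Theorem 4.2.** *Consider all stationary ergodic processes with at least one memory word. In the distribution problem, $r$ is attainable with positive density if and only if (A) holds. In the expectation problem this is so if and only if (A) and (C) hold.*

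*Proof:* Necessity follows from Theorems 5.3 and 5.4. For sufficiency we need a test for memory words. Such a test appears in Morvai and Weiss (2007), and we include a short version.

Let $N_t(v,y)$ count the occurrences of $v$ before time $t$ that are followed by $y$. Enumerate all pairs $(u,y)$ of a word and a letter. Say that $w$ *passes* at time $t$ if $N_t(w)>0$ and each of the first $t$ pairs satisfies
$$\big|N_t(uw,y)N_t(w)-N_t(w,y)N_t(uw)\big|\le2t^{5/3}.\tag{4.1}$$

Let $w$ be a memory word. For $v=w$ and for $v=uw$, the process $N_t(v,y)-p(y|w)N_t(v)$ is a martingale with increments bounded by one. At time $t$ at most $2t$ of these martingales are involved. By Lemma 7.2, the probability that one of them exceeds $t^{2/3}$ in absolute value is at most $4t\exp(-t^{1/3}/2)$. Outside this event (4.1) holds for the first $t$ pairs. So $w$ passes eventually almost surely.

A word of probability zero never passes. If $p(w)>0$ and $w$ is not a memory word, then $p(uwy)p(w)\ne p(wy)p(uw)$ for some pair $(u,y)$. By the ergodic theorem (4.1) eventually fails for that pair.

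Enumerate all words. Let $\mathcal V_t$ consist of the first word that passes at time $t$, and let it be empty if none does. Eventually $\mathcal V_t=\{w\}$, where $w$ is the first memory word in the enumeration. Consistent rules are supplied by the proof of Theorem 3.3 and by Lemma 3.5. Parts (a) and (b) of Theorem 3.2 give density $p(w)>0$ and rate $r$. This proves Theorem 4.2.

**Remark 4.3.** Let $\Phi(x)=x^\alpha$ with $1<\alpha<2$. By Example 2.6, the rate $n^{1/\alpha-1}$ is attainable with positive density without any list of memory words. It is not attainable with density one, even for first order Markov chains.

## 5. Limitations on the Rates for First Order Markov Chains

In this section the alphabet and the function $s$ are those of Example 2.9. Let $u_k$ be the smallest integer power of $4$ that is at least $2\rho_k$. Then $u_k$ is nonincreasing, tends to zero, and satisfies
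$$2\rho_k\le u_k<8\rho_k,\qquad 2^ku_k^2\le64a_k.\tag{5.1}$$
Call a set of indices *separated* if the values $u_k$ on it are distinct. The sum of the $u_k$ over a separated set is at most $4/3$ times its largest term. The first lemma lets us avoid regularity assumptions on $r$.

**Lemma 5.1.** *Let $\beta>0$ and let $F$ be a finite set with $\sum_{k\in F}\exp(-\beta2^ku_k^2)\ge1$. Then $F$ has a separated subset over which this sum is at least $1/e$.*

*Proof:* Put $x_k=\beta2^ku_k^2$. Group the elements of $F$ by the value of $u_k$, and keep the smallest index in each group. If some retained index has $x_k\le1$, we are done. Otherwise the group of a retained index $k$ contributes at most $\sum_{l\ge0}e^{-2^lx_k}\le2e^{-x_k}$. So the retained terms sum to at least $1/2$. This proves the lemma.

The second lemma adapts the encoding of Duchi and Haque (2024) to eventual bounds and stopping times. For laws with the same support write $\chi^2(Q,Q')=\sum_x(Q(x)-Q'(x))^2/Q'(x)$.

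**Lemma 5.2.** *Let $I$ be an infinite separated set, $d\ge1$ and $\theta\in\mathbb R$. For each array of signs $\xi=(\xi_{kj})$, $k\in I$, $1\le j\le d$, let $Q_\xi$ be a law of a pair $(J,Y)\in\mathcal X_0$ with $J\le d$. Assume that these laws depend measurably on $\xi$, have a common support, and satisfy*

(i) *$E_{Q_\xi}(Y|J=j)=\theta+\sum_{k\in I}\xi_{kj}u_k$ for $1\le j\le d$;*

(ii) *$\chi^2(Q_\xi,Q_{\xi'})\le\gamma_k$ whenever $\xi$ and $\xi'$ differ in just one sign $\xi_{kj}$;*

(iii) *$\sum_{k\in I}\exp(-3\cdot2^k\gamma_k)=\infty$.*

*Then no scheme for the expectation problem has positive density and rate $r$ for all the chains generated by the $Q_\xi$.*

*Proof:* Fix a scheme. Choose the signs by independent fair coin tosses, and then run the chain generated by $Q_\xi$. For $k\in I$ let $\mathcal G_k$ be the $\sigma$-algebra generated by the signs $\xi_{ij}$ with $i<k$ and by $\omega_{-1},\dots,\omega_{2^{k+1}-1}$. These $\sigma$-algebras increase. The number $N$ of pairs $\omega_t$ involved is at most $3\cdot2^k$, and they determine $X_0^t$ for all $t<2^{k+1}$.

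We use the scheme to guess one sign at level $k$. If $[2^k,2^{k+1})$ contains a stopping time, let $t$ be the first one and put $j_k=J_t$. Let $g_k$ be the sign of
$$\hat m_t-\theta-\sum_{i\in I,\,i<k}\xi_{ij_k}u_i,$$
with zero counted as positive. If there is no such stopping time, put $j_k=g_k=1$. Both $j_k$ and $g_k$ are $\mathcal G_k$-measurable. Let $E_k=\{g_k\ne\xi_{kj_k}\}$.

If the stopping time exists and $\Delta_t\le r(t)$, then by (i) and (5.1) the displayed number is within $u_k/2+u_k/3<u_k$ of $\xi_{kj_k}u_k$. In that case $E_k$ does not occur. Positive density implies that all late dyadic intervals contain stopping times. By Fubini's theorem it is therefore enough to show that infinitely many $E_k$ occur almost surely.

Put $q_k=P(E_k|\mathcal G_k)$ and $\pi_{kj}=P(\xi_{kj}=1|\mathcal G_k)$. Since $q_k$ equals $\pi_{kj_k}$ or $1-\pi_{kj_k}$,
$$\frac1{q_k}\le\sum_{j=1}^d\frac1{\pi_{kj}(1-\pi_{kj})}.$$
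Fix $j$ and condition on the signs of the levels below $k$. Let $P_+$ and $P_-$ be the laws of the $N$ pairs given $\xi_{kj}=1$ and $\xi_{kj}=-1$. They are mixtures of product laws over the same distribution of the remaining signs. By the joint convexity of $x^2/y$ and (ii), both $\sum P_+^2/P_-$ and $\sum P_-^2/P_+$ are at most $(1+\gamma_k)^N$.

We have $\pi_{kj}=P_+/(P_++P_-)$. So the conditional expectation of $1/(\pi_{kj}(1-\pi_{kj}))$ is
$$\frac12\sum\frac{(P_++P_-)^3}{P_+P_-}=3+\frac12\sum\Big(\frac{P_+^2}{P_-}+\frac{P_-^2}{P_+}\Big)\le4e^{N\gamma_k}.$$
Hence $E(1/q_k)\le1/v_k$, where $v_k=\exp(-3\cdot2^k\gamma_k)/(4d)$.

For a nonempty finite $F\subset I$, the Cauchy–Schwarz inequality gives $(\sum_Fv_k)^2\le(\sum_Fq_k)(\sum_Fv_k^2/q_k)$. Consequently
$$E\,\frac1{\sum_Fq_k}\le\frac1{\sum_Fv_k}.$$
Letting $F$ increase to $I$ and using (iii), we find that $\sum_Iq_k=\infty$ almost surely. Each $E_k$ belongs to $\mathcal G_{k'}$, where $k'$ is the next element of $I$. By Lemma 7.4, infinitely many $E_k$ occur almost surely. This proves Lemma 5.2.

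**Theorem 5.3.** *Suppose that (A) fails. Then in neither problem is there a scheme with positive density and rate $r$ for all stationary ergodic finite state first order Markov chains with $s(X_0)\in\{0,1\}$.*

*Proof:* For such chains $1-\hat F_t(0)$ estimates the conditional expectation with an error no larger than that of $\hat F_t$. So it suffices to treat the expectation problem.

Let $\sum_ke^{-ca_k}=\infty$ with $c>0$. Choose $d$ so large that $\beta=60/d$ is at most $c/64$. By (5.1), $\sum_k\exp(-\beta2^ku_k^2)=\infty$. We can therefore choose finite sets $F_1,F_2,\dots$ which satisfy the hypothesis of Lemma 5.1, such that $u_k\le1/16$ on $F_1$ and the values $u_k$ on $F_{m+1}$ are smaller than those on $F_m$. The union $I$ of the subsets given by that lemma is separated, and
$$\sum_{k\in I}\exp(-\beta2^ku_k^2)=\infty.$$

Under $Q_\xi$ let $J$ be uniform on $\{1,\dots,d\}$. Given $J=j$, let $Y$ be Bernoulli with mean $\theta_j=1/2+\sum_{k\in I}\xi_{kj}u_k$. Then $|\theta_j-1/2|\le1/12$, so $\theta_j(1-\theta_j)\ge1/5$. Changing $\xi_{kj}$ moves $\theta_j$ by $2u_k$. Thus (ii) holds with $\gamma_k=20u_k^2/d=\beta u_k^2/3$, and Lemma 5.2 applies. This proves Theorem 5.3.

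**Theorem 5.4.** *Suppose that (A) holds and (C) fails. Then no scheme for the expectation problem has positive density and rate $r$ for all independent identically distributed processes with $E\Phi(|s(X_0)|)<\infty$.*

*Proof:* For each $C$ the sum in (C) is unbounded in $z$. By (A) it is bounded when $z\geq1$ stays bounded. So it exceeds $2$ for arbitrarily large $z$.

We choose numbers $z_m\ge4$ and finite separated sets $I_m$, $m\geq1$, recursively. Write
$$\beta_m=4^{m+4}/h(z_m),\qquad B_m=\lfloor b(z_m)\rfloor,\qquad p_m=2^{-m}/z_m,$$
and $B_0=0$. By the first paragraph with $C=64\cdot4^{m+4}$, and by (5.1), there are arbitrarily large $z_m$ with
$$\sum_{k:\,2^k\ge z_m}\exp(-\beta_m2^ku_k^2)>2.\tag{5.2}$$
Take one so large that $B_m>B_{m-1}$ and that every $u_k$ in (5.2) is smaller than the values of $u$ on $I_1,\dots,I_{m-1}$. Then $b(z_m)/2\le B_m\le b(z_m)$.

If $u_k>p_mB_m/4$, then $\beta_m2^ku_k^2\ge4\cdot2^k/z_m$. Such indices contribute at most $\sum_{l\ge0}e^{-4\cdot2^l}<1$ to (5.2). Applying Lemma 5.1 to a large finite set of the other indices, we get a separated set $I_m$ with
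$$\sum_{k\in I_m}u_k\le p_mB_m/3,\qquad\sum_{k\in I_m}\exp(-\beta_m2^ku_k^2)\ge1/e.\tag{5.3}$$
The set $I=\bigcup_mI_m$ is separated.

Take $d=1$, so that $J=1$, and define
$$Q_\xi(Y=B_m)=p_m+\frac1{B_m}\sum_{k\in I_m}\xi_{k1}u_k\qquad(m\ge1),$$
with the remaining mass at $Y=0$. By (5.3) the mass at $B_m$ lies in $[2p_m/3,4p_m/3]$. The mass at zero is therefore at least $2/3$, and
$$E\Phi(Y)\le\tfrac43\sum_mp_mz_m=\tfrac43.$$
Condition (i) of Lemma 5.2 holds with $\theta=\sum_mp_mB_m\le b(1)$.

Changing the sign with index $k\in I_m$ moves mass $2u_k/B_m$ between $0$ and $B_m$. The resulting $\chi^2$ is at most
$$\frac{4u_k^2}{B_m^2}\Big(\frac3{2p_m}+\frac32\Big)\le\frac{12u_k^2}{p_mB_m^2}\le\frac{48\cdot2^mu_k^2}{h(z_m)}\le\frac{\beta_mu_k^2}3.$$
So (ii) holds with $\gamma_k=\beta_mu_k^2/3$, and (iii) follows from (5.3). Lemma 5.2 now proves Theorem 5.4.

The last construction is a quantitative form of the idea behind Theorem 5.1 in Morvai and Weiss (2024). A large value is given so small a probability that it has not yet been seen when the scheme answers.

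**Theorem 5.5.** *Suppose that (B) fails. Then no scheme for the expectation problem has density one and rate $r$ for all stationary ergodic first order Markov chains with $E\Phi(|s(X_0)|)<\infty$.*

*Proof:* There are a constant $\Gamma$ and an infinite set $\mathcal N$ with $r(n)\le\Gamma b(n)/n$ for $n\in\mathcal N$. Assume that a scheme as in the statement exists.

Let $\pi_j=3\cdot4^{-j}$ for $j\geq1$. We shall choose $n_1<n_2<\cdots$ in $\mathcal N$ with $n_j\pi_j\ge1$ and $b(n_j)\ge1$. Under $Q$ let $J=j$ with probability $\pi_j$. Given $J=j$, let
$$Y=B_j:=\lfloor b(n_j)\rfloor\quad\text{with probability}\quad\theta_j:=\frac{2^{-j}}{n_j\pi_j},$$
and let $Y=0$ otherwise. Then $E\Phi(Y)\le\sum_j\pi_j\theta_jn_j=1$. Let $X$ be the chain generated by $Q$. Let $X^{(j)}$ be obtained from it by setting $Y_{t+1}=0$ whenever $J_t\ge j$. This is again a chain as in Example 2.9, with bounded $Y_t$. Its law depends only on $n_1,\dots,n_{j-1}$.

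Let $G(j,n)$ be the event that the scheme answers at some $t\in[n,2n)$ with $J_t=j$ and $|\hat m_t|\le r(n)$. It is determined by the outputs at times $0,\dots,2n-1$. For $X^{(j)}$ the times with $J_t=j$ have density $\pi_j>0$, and the true conditional expectation at these times is zero. Since the scheme has density one and rate $r$, almost surely $G(j,n)$ holds for $X^{(j)}$ for all large $n$. Choose $n_j$ so large that $G(j,n_j)$ has probability at least $1-2^{-j}$ for $X^{(j)}$. This completes the definition of $Q$.

The probability that $X$ and $X^{(j)}$ differ at one of the times $0,\dots,2n_j-1$ is at most
$$2n_j\sum_{i\ge j}\pi_i\theta_i=2n_j\sum_{i\ge j}2^{-i}/n_i\le2^{2-j}.$$
By the Borel–Cantelli lemma, almost surely $G(j,n_j)$ holds for $X$ for all large $j$. But for $X$ the conditional expectation at a time with $J_t=j$ is
$$\theta_jB_j\ge\frac{2^jb(n_j)}{6n_j}\ge\frac{2^j}{6\Gamma}\,r(n_j),$$
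which exceeds $2r(n_j)$ for large $j$. So for all large $j$ there is a stopping time $t\in[n_j,2n_j)$ with $\Delta_t>r(n_j)\ge r(t)$. This contradiction proves Theorem 5.5.

## 6. Conclusion

We have characterized the nonincreasing universal rates for intermittent estimation based on memory words. For the conditional distribution function they are the rates satisfying (A). This is so whether one asks for full density with a given mnemonic set, for density one on Markov chains of unknown order, or for positive density when only the existence of a memory word is known. For the conditional expectation under a $\Phi$-moment, positive density is possible exactly under (A) and (C), and full density exactly under (A), (B) and (C). All the obstructions already occur among first order Markov chains.

## 7. Appendix

The first lemma is the Dvoretzky–Kiefer–Wolfowitz inequality with the constant of Massart (1990). It holds for discontinuous distribution functions as well.

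**Lemma 7.1.** *If $F_n$ is the empirical distribution function of $n$ independent variables with distribution function $F$, then for all $x>0$,*
$$P\big(\sup_z|F_n(z)-F(z)|>x\big)\le2e^{-2nx^2}.$$

**Lemma 7.2.** (Hoeffding (1963), Azuma (1967)) *Let $T_n$ be the centered sum of $n$ independent variables with values in $[-B,B]$, or the $n$th term of a martingale that starts at zero and has increments in $[-B,B]$. Then for all $x>0$,*
$$P(|T_n|>x)\le2\exp\big(-x^2/(2nB^2)\big).$$

The next lemma is the inequality of Fuk and Nagaev (1971) for third moments, cf. Corollary 1.8 in Nagaev (1979). We have applied it to both tails and used $E|W-EW|^3\le8E|W|^3$.

**Lemma 7.3.** *There is an absolute constant $D$ such that the average $\bar W$ of $n$ independent copies of a variable $W$ with $E|W|^3<\infty$ satisfies*
$$P(|\bar W-EW|>x)\le\frac{D\,E|W|^3}{n^2x^3}+2\exp\Big(-\frac{nx^2}{D\,EW^2}\Big)$$
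*for all $x>0$. The last term is read as zero if $EW^2=0$.*

The final lemma is Lévy's extension of the Borel–Cantelli lemma, cf. Section 12.15 in Williams (1991).

**Lemma 7.4.** *Let $\mathcal G_1\subseteq\mathcal G_2\subseteq\cdots$ be $\sigma$-algebras and let $E_k\in\mathcal G_{k+1}$. If $\sum_kP(E_k|\mathcal G_k)=\infty$ almost surely, then almost surely infinitely many $E_k$ occur.*
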